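# Every Universal Quasimetric Head Has Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasimetric embeddings build the triangle inequality into a model's output layer, or *head*. Heads such as the Interval Quasimetric Embedding (IQE) are designed to be both universal and easy to optimize. We show that no design gives a universal head a benign loss landscape. There is one dataset, with 16 states and 24 noise-free labels, on which every piecewise smooth quasimetric head, in every latent dimension, has a local minimum of the absolute error that is no better than predicting zero. A four-dimensional IQE fits this dataset exactly, and wide dot-product heads have no bad local minima on it. For IQE and all norm-based heads, we also obtain bad local minima of the squared error. At bounded latent size no other optimizer helps: beating the zero predictor is NP-hard, whatever the head, even when a small IQE fits almost all labels. With one latent coordinate per state, however, a change to IQE's backward pass gives optimal regret for convex losses.

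**Keywords:** Quasimetrics, Loss Landscapes, Representation Geometry, Hardness of Approximation

## 1. Introduction

Getting somewhere and getting back seldom cost the same. Yet stopping along the way can never make the best trip cheaper. Costs with this property are *quasimetrics*. They describe shortest paths, optimal goal-reaching values and partial orders, and a model that respects the triangle inequality can draw conclusions about pairs it has never seen.

A line of work therefore enforces the inequality by architecture (Pitis et al., 2020; Wang and Isola, 2022a; Liu et al., 2022). Wang and Isola (2022b) proposed four criteria for such a head. It should be a quasimetric, be universal, have few parameters, and be positively homogeneous. The last two criteria are meant to ease optimization. Their IQE meets all four, and it became the basis of quasimetric reinforcement learning (Wang et al., 2023).

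The guarantees for these heads say that a good embedding exists. They leave open whether training finds it, and whether some better head would make training reliable.

We show that the first two criteria already conflict with reliable training. Section 3 proves that every universal head has bad local minima, and that fitting any head with bounded latents is NP-hard. Neither result depends on the design of the head. Section 4 gives a way around both obstacles.

## 2. Quasimetric Heads and Their Training

**Definition 1 (Quasimetric Head).** A *head* of dimension $m$ is a continuous function $D_\psi(u,v)\ge0$ of latents $u,v\in\mathbb R^m$ and of optional parameters $\psi$ in an open subset of a Euclidean space, satisfying:

- (identity) $D_\psi(u,u)=0$;
- (triangle inequality) $\Delta(u,v,w):=D_\psi(u,v)+D_\psi(v,w)-D_\psi(u,w)\ge0$;
- (piecewise smoothness) $D$ is $C^3$ on a dense open set of triples $(u,v,\psi)$.

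A triple is *regular* if, near it, $D$ is $C^3$ and the mixed Hessian $\partial_u\partial_vD$ has constant rank. Regular triples form a dense open set, since in any open subset of the smooth region the points of maximal rank are regular. We usually omit $\psi$.

The definition covers IQE, Poisson Quasimetric Embeddings (PQE), Wide Norm, and the corrected Deep Norm and Metric Residual Network (MRN) of Wang and Isola (2022b). It allows any number of parameters and does not require homogeneity.

**IQE.** For $u,v\in\mathbb R^{k\times l}$, the $i$-th component is the length of $\bigcup_j[u_{ij},\max(u_{ij},v_{ij})]$. IQE-sum adds the components. IQE-maxmean takes $\alpha$ times their maximum plus $1-\alpha$ times their mean. For $k=1$ and binary latents, both return $1$ if some entry rises from $0$ to $1$, and return $0$ otherwise.

**Datasets.** A dataset is a set of ordered pairs of states with labels, which for us lie in $\{0,1\}$. It is *consistent* if no pair labeled $1$ is joined by a directed path of pairs labeled $0$.

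One IQE component fits any consistent dataset exactly. Use one coordinate for each state $x$ that begins a pair labeled $1$. Set that coordinate to $0$ on the states reachable from $x$ through pairs labeled $0$, including $x$, and to $1$ elsewhere.

**Training.** Each state $x$ has a free latent $z_x$, and we minimize the mean loss over the latents and $\psi$. A local minimum is *bad* if its loss exceeds the infimum. If an encoder depends continuously on its weights and outputs a local minimum in latent space, then it is also at a local minimum in weight space.

**The unconstrained baseline.** A dot-product model on $n$ states predicts $AB^\top$, with $A,B\in\mathbb R^{n\times m}$. For $m\ge3n$, it has no bad local minima under any convex loss. To see this standard fact, let $Q$ have $n$ orthonormal rows orthogonal to the rows of $A$ and $B$. Then $(A+\epsilon EQ)(B+\epsilon Q)^\top=AB^\top+\epsilon^2E$ for every matrix $E$.

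## 3. What the Triangle Inequality Costs in Training

All full proofs are in the appendices.

### 3.1 One Trap for All Heads

The dataset $\mathcal D_{16}$ has states $X=\{x_i,x_i'\}$ and $Y=\{y_i,y_i'\}$, for $i\in\mathbb Z_4$. Its pairs are as follows.

| Pairs | Count | Label |
|---|---|---|
| $E_X$: $(x_i,x_i')$ and $(x_i,x_{i+1}')$ | 8 | 0 |
| $(x_i',y_i)$ | 4 | 0 |
| $E_Y$: $(y_i,y_i')$ and $(y_i,y_{i+1}')$ | 8 | 0 |
| $(x_i,y_{i+3}')$ | 4 | 1 |

From $x_i$ one can reach $y_i'$, $y_{i+1}'$ and $y_{i+2}'$, but not $y_{i+3}'$. The dataset is therefore consistent, and an IQE of dimension four fits it exactly. The zero predictor has mean absolute error $1/6$.

**Theorem 2 (Bad Local Minima; All Heads).** *Let $D$ be any head, of any dimension, and let $(p,q,\psi)$ be regular. Consider the configuration that maps all of $X$ to $p$ and all of $Y$ to $q$. Throughout a neighborhood of it, in the latents and parameters jointly,*

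$$\sum_{\text{label }1}D(z_s,z_t)\ \le\ \sum_{\text{label }0}D(z_s,z_t).\tag{1}$$

*If $D_\psi(p,q)\le1$, this configuration is a local minimum of the mean absolute error on $\mathcal D_{16}$, with value $1/6$. Every head has such triples.*

This minimum is bad for every head that can beat the zero predictor on $\mathcal D_{16}$. In particular, it is bad for every universal head of large enough dimension.

Inequality (1) fails for general quasimetrics, as the labels themselves show. Near almost every collapsed configuration, a head thus obeys a constraint that the quasimetric axioms do not imply. The next lemma is the reason. Write

$$\square(u,u';v,v')=D(u',v')-D(u',v)-D(u,v')+D(u,v).$$

**Lemma 3 (Rectangle Inequality).** *For each regular $(p,q,\psi_0)$ there is a constant $C$ with the following property. For all small $\rho$, if $u,u'$ are within $\rho$ of $p$, $v,v'$ are within $\rho$ of $q$, and $\psi$ is within $\rho$ of $\psi_0$, then*

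$$|\square(u,u';v,v')|\ \le\ C\rho\,\big[\Delta(u,u',v)+\Delta(u,v,v')\big].$$

Every quasimetric satisfies this with $1$ in place of $C\rho$. The point is that the constant tends to zero, even though $D$ may be arbitrarily singular near the diagonal.

*Proof Sketch for Theorem 2.* Constant rank bounds $\square$ by the squared gradients of the two triangle slacks. A nonnegative function with a small Hessian has a squared gradient much smaller than its value, which gives Lemma 3. Hence the distances from $X$ to $Y$ have the form $f(s)+g(t)$, up to an error much smaller than the slacks. Additive distances cannot tell $y_{i+3}'$ from the states that $x_i$ reaches. Summing the slacks gives (1). ∎

**Other Losses.** The same configurations are local minima of the hinge loss used for order embeddings (Vendrov et al., 2016). They are also local minima of cross-entropy on the discounted distance $\gamma^D$ when $\gamma^{D(p,q)}=1/2$, with label $1$ read as "unreachable". A nonzero positively homogeneous head has such a regular pair, by rescaling.

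### 3.2 Squared Error

The losses above have positive slope at distance zero. Squared error does not, and it needs a different dataset.

The Hoffman–Singleton graph has 50 vertices, degree 7, no triangles, and adjacency eigenvalues $7,2,-3$ (Hoffman and Singleton, 1960). The dataset $\mathcal D_{150}$ has a state $(a,i)$ for every vertex $a$ and layer $i\in\{0,1,2\}$. For every ordered edge $(a,b)$, it labels $((a,0),(b,1))$ and $((a,1),(b,2))$ with $0$, and $((a,0),(b,2))$ with $1$. It is consistent because the graph has no triangles.

**Theorem 4 (Bad Local Minima; Squared Error).** *Let $D$ be an IQE with any $k,l$, or any nonzero head that is positively homogeneous and translation invariant. The mean squared error on $\mathcal D_{150}$ has a local minimum of value $1/9$. For $1/2<\gamma<1$, the mean squared error of $\gamma$-discounted distances also has a local minimum of positive value.*

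*Proof Sketch.* Collapse each layer to one point, with the three points on a line. Since the graph is an expander, small perturbations of different layers are too weakly correlated to reveal that it has no triangles. ∎

**Relation with IQE, MRN, Deep Norm and Wide Norm.** The discounted loss with $\gamma=0.9$ is the regression loss of Wang and Isola (2022b). An IQE with $l\ge50$ attains loss zero on $\mathcal D_{150}$, so its local minima here are bad. Theorem 4 also covers MRN, with its projections counted as part of the encoder, and Deep Norm and Wide Norm without concave activations.

These minima do capture trajectories.

**Corollary 5 (Basins).** *Suppose also that $D$ is locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, as IQE is. Each local minimum in Theorems 2 and 4 has a neighborhood from which subgradient flow never attains a lower loss.*

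*Fix $\psi$ at such a minimum, take $N$ disjoint copies of the dataset, and draw the initial latents independently from an everywhere positive density. The flow then fails to approach zero loss with probability $1-e^{-\Omega(N)}$, where the constant depends on the head and the density.*

### 3.3 No Optimizer Helps at Bounded Latent Size

One might hope to replace local search by a better algorithm. Call a model *$K$-valued* if it maps the states to at most $K$ points of some quasimetric space. This includes every head, learned or fixed, whose latents have $\log_2K$ bits.

**Theorem 6 (Hardness; All Heads).** *For every $0<\epsilon<1/10$ and every $K$, it is NP-hard to distinguish the following cases for a weighted dataset with labels in $\{0,1\}$.*

1. *One IQE component with $l=\lceil256\ln(1/\epsilon)\rceil$ and binary latents is exactly correct on a $1-\epsilon$ fraction of the weight.*
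2. *Every $K$-valued model has mean absolute error at least $1/3-\epsilon$ and mean squared error at least $1/9-\epsilon$.*

*On every dataset in the reduction, the zero predictor has mean absolute error $1/3$, and a one-dimensional dot product has error zero.*

Here $K$ may be arbitrarily large compared with $l$. Unless P = NP, no constant amount of overparameterization lets an efficient learner always beat the zero predictor by a fixed margin.

*Proof Sketch.* We reduce from 2-to-1 games, using three layers of long codes. The pairwise correlations between layers are weak enough to be reproduced by three jointly Gaussian vectors. An encoder with no influential coordinate therefore yields a random *triple* of latents with nearly the same loss, and the triangle inequality applies to that triple. ∎

## 4. Training IQE with a Modified Backward Pass

Theorem 2 concerns descent on the loss, and Theorem 6 concerns bounded latents. Giving up both is enough.

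Take IQE-maxmean with $l=1$, $\alpha=1$, and one coordinate for each of the $n$ states, so that $D(u,v)=\max_j(v_j-u_j)^+$. Given a pair $x\ne y$ and a convex loss $\ell$, predict $D(z_x,z_y)$ and let $g$ be a subgradient of $\ell$ at the prediction. Then choose a coordinate $j$.

- If $g>0$, take a maximizing coordinate, as backpropagation does. Skip the update if the prediction is $0$.
- If $g\le0$, take $j=x$, whether or not that coordinate is active.

Finally, subtract $\eta g$ from $z_y[j]$ and add $\eta g$ to $z_x[j]$. Each step takes $O(n)$ time and needs no projection. The model is a quasimetric at all times.

**Theorem 7 (Global Guarantee).** *Run this rule on any sequence of $T$ pairs and convex losses with $|g|\le G$. Start from any latents with entries in $[0,B]$, and let $\eta=nB/(G\sqrt{2T})$. For every quasimetric $d$ with values in $[0,B]$, the predictions $\hat d_t$ satisfy*

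$$\sum_{t=1}^T\ell_t(\hat d_t)-\sum_{t=1}^T\ell_t(d(x_t,y_t))\ \le\ \sqrt2\,nBG\sqrt T.$$

*For $T\ge n^2$, no algorithm improves this by more than a constant factor.*

## 5. Related Works

**Quasimetric models** have been analyzed for approximation and generalization (Pitis et al., 2020; Wang and Isola, 2022a,b; Liu et al., 2022). Wang and Isola (2022b) identified diminishing gradients in PQE and addressed them through homogeneity. The minima found here persist under all four of their criteria.

**Landscapes of distance fitting** are best understood for the Euclidean head. The stress loss has nonglobal minima (Trosset and Mathar, 1997). With complete data and a loss on squared distances, extra dimensions remove all bad local minima (Criscitiello et al., 2025), in the spirit of Burer and Monteiro (2005). Those results fix the head. We know of no earlier landscape result that applies to all heads obeying the triangle inequality.

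**Hardness of embedding** is known for exact order embeddings of minimum dimension (Yannakakis, 1982) and exact Euclidean embeddings of relations (Bhattacharjee and Dasgupta, 2019). Closest to Theorem 6, Arvanitakis et al. (2026) show that beating the trivial baseline for Euclidean triplet embeddings is Unique-Games-hard. Our theorem concerns distance regression, allows any head of bounded size, and uses only the 2-to-1 theorem.

**Borrowed tools.** Lemma 3 uses Glaeser's (1963) inequality for nonnegative functions. Its first step is a quantitative form of the product structure of constant-rank canonical relations (Hörmander, 1985, Chapter XXI). Theorem 6 follows the long-code method of Khot et al. (2007) and Raghavendra (2008), with blocks handled as in Dinur et al. (2009) and Guruswami and Sandeep (2020). Theorem 7 combines Zinkevich's (2003) analysis with Fréchet's embedding by distances to landmarks.

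## 6. Discussion

Extra width removes bad local minima from dot-product models. It cannot do so for quasimetric heads, however they are designed. Changing the update rule can succeed where changing the head cannot.

The results have limits. The minima need not be strict, and we give no bound on their basins that is uniform over heads. The datasets label only some pairs. For squared error, we treat IQE and norm-based heads, and arbitrary heads remain open. Theorem 6 allows a small amount of label noise and keeps $K$ constant, while Theorem 7 is tabular and uses dimension $n$. The dimensions between these extremes are a natural next question.

## Appendix A. Proofs for All Heads

### A.1 Proof of Lemma 3

Constants $C$ depend only on the head and the regular triple, and may change between lines. We carry $\psi$ as an extra coordinate in every chart, so all estimates are uniform in $\psi$. Let $\nabla_1,\nabla_2$ be the gradients in the two arguments, let $M(s,t)=(\partial_{s_i}\partial_{t_j}D)_{ij}$, and put

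$$e_1=|\nabla_1D(u,v')-\nabla_1D(u,v)|,\qquad e_2=|\nabla_2D(u',v)-\nabla_2D(u,v)|.$$

**Step 1: $|\square|\le C(e_1^2+e_2^2)$.** If $M$ has rank zero, then $\square=0$. Otherwise choose index sets $I,J$, of size equal to the rank, such that $M_{IJ}$ is invertible near $(p,q)$. Then $M=M_{\cdot J}M_{IJ}^{-1}M_{I\cdot}$. For all vectors $a,b$, this gives

$$|Mb|\le C|(Mb)_I|,\qquad |M^\top a|\le C|(M^\top a)_J|,\qquad |a^\top Mb|\le C|M^\top a|\,|Mb|.\tag{2}$$

Let $\phi=(\nabla_1D(s,t))_I$. The map $(s,t)\mapsto(s,\phi,t_{J^c})$ is a local $C^2$ chart, which we restrict to a box. A direction $(0,b)$ that preserves $\phi$ has $(Mb)_I=0$, and hence $Mb=0$. So $\nabla_1D$ does not depend on $t_{J^c}$ in this chart. That is, $\nabla_1D(s,t)=\Phi(s,\phi)$ for a $C^2$ function $\Phi$.

Differentiating in $t$ gives $M=(\partial_\phi\Phi)M_{I\cdot}$. Since $M_{I\cdot}$ has full row rank, $|M^\top a|$ and $|(\partial_\phi\Phi)^\top a|$ agree up to constant factors. Since $\partial_\phi\Phi$ is Lipschitz,

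$$|M(s,t)^\top a|\le C|M(s,v)^\top a|+C|\nabla_1D(s,t)-\nabla_1D(s,v)|\,|a|.\tag{3}$$

Exchanging the roles of the arguments gives a second chart and the bound

$$|M(s,t)b|\le C|M(u,t)b|+C|\nabla_2D(s,t)-\nabla_2D(u,t)|\,|b|.\tag{4}$$

Let $t(\tau)$, $\tau\in[0,1]$, run from $v$ to $v'$ so that $(u,t(\tau))$ traces a segment at constant speed in the first chart. Then $|\dot t|\le C\rho$, and $(M(u,t)\dot t)_I$ is a constant vector of norm at most $e_1$. By (2), $|M(u,t)\dot t|\le Ce_1$. The second chart likewise gives a path $s(\sigma)$ from $u$ to $u'$ with $|\dot s|\le C\rho$ and $|M(s,v)^\top\dot s|\le Ce_2$.

Evaluate $M$ at $(s(\sigma),t(\tau))$. Let $A$ and $B$ be the maxima of $|M^\top\dot s|$ and $|M\dot t|$ over $[0,1]^2$. Because $\partial_\tau\nabla_1D=M\dot t$, the gradient difference in (3) is at most $B$. Similarly, the one in (4) is at most $A$. Hence

$$A\le Ce_2+C\rho B,\qquad B\le Ce_1+C\rho A.$$

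For small $\rho$, this yields $A+B\le C(e_1+e_2)$. By (2),

$$|\square|=\Big|\int_0^1\!\!\int_0^1\dot s^\top M\dot t\,d\sigma\,d\tau\Big|\le CAB\le C(e_1^2+e_2^2).$$

**Step 2: the triangle inequality.** The function $\xi(t)=\Delta(u,u',t)$ is nonnegative. It equals $D(u',t)-D(u,t)$ plus a constant. On a ball of fixed radius $\rho_0$ about $v$, its gradient and Hessian therefore have norm at most $C\rho$. Also $|\nabla\xi(v)|=e_2$.

Put $\kappa=C\rho\max(1,1/\rho_0)$. The point $v-\nabla\xi(v)/\kappa$ lies in that ball, and Taylor's theorem gives

$$0\le\xi\big(v-\nabla\xi(v)/\kappa\big)\le\xi(v)-e_2^2/(2\kappa).$$

Thus $e_2^2\le C\rho\,\Delta(u,u',v)$. The same argument for $s\mapsto\Delta(s,v,v')$ gives $e_1^2\le C\rho\,\Delta(u,v,v')$. Together with Step 1, this proves the lemma. ∎

### A.2 Proof of Theorem 2

Identify states with their latents, and suppose that all latents and parameters are within $\rho$ of the collapsed configuration. Let $S\ge0$ be the largest of the slacks

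$$\Delta(s,s',t)\ \text{ for }(s,s')\in E_X,\ t\in Y,\qquad \Delta(s,t,t')\ \text{ for }s\in X,\ (t,t')\in E_Y.$$

For $(s,s')\in E_X$ and $(t,t')\in E_Y$, Lemma 3 gives $|\square(s,s';t,t')|\le2C\rho S$. Ignoring directions, $E_X$ and $E_Y$ are 8-cycles, and $\square$ telescopes along paths in each pair of arguments. So

$$|\square(s,s';t,t')|\le\delta:=32C\rho S\qquad\text{for all }s,s'\in X,\ t,t'\in Y.$$

Set $f(s)=D(s,y_0)$ and $g(t)=D(x_0,t)-D(x_0,y_0)$. Then $|D(s,t)-f(s)-g(t)|\le\delta$ on $X\times Y$. Consider

$$\Sigma=\sum_{(s,s')\in E_X}\Delta(s,s',y_0)+\sum_{(t,t')\in E_Y}\Delta(x_0,t,t').$$

Its terms are nonnegative. Each slack in the definition of $S$ differs from one of them by a single $\pm\square$. Hence $\Sigma\ge S-\delta$.

In $E_X\cup E_Y$, each unprimed state has two outgoing pairs and each primed state has two incoming pairs. Therefore

$$\Sigma=\sum_{E_X\cup E_Y}D+2\sum_i\big[f(x_i')+g(y_i)-f(x_i)-g(y_{i+3}')\big].$$

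It follows that

$$\tfrac12\sum_{E_X\cup E_Y}D+\sum_iD(x_i',y_i)-\sum_iD(x_i,y_{i+3}')\ \ge\ \tfrac12\Sigma-8\delta\ \ge\ \big(\tfrac12-272C\rho\big)S.$$

The right side is nonnegative for small $\rho$. Since $D\ge0$, inequality (1) follows.

Now $|D-1|\ge1-D$, so (1) shows that the total absolute error is at least $4$ nearby. At the collapsed configuration it equals $4D(p,q)+4(1-D(p,q))=4$. Finally, the set where $D<1$ is open and nonempty, so it contains regular triples.

For the other losses, suppose that label $0$ has loss $ct$ with $c>0$, and label $1$ has a convex loss with slope $-c$ at $D(p,q)$. Bounding the latter by its tangent and using (1) gives a local minimum. This covers the hinge loss $(1-t)^+$ with $c=1$. It also covers the loss $-\ln(1-\gamma^t)$ with $c=\ln(1/\gamma)$ at $\gamma^t=1/2$. ∎

## Appendix B. Squared Error and Basins

### B.1 Proof of Theorem 4

**The base point.** For both losses, the functions $\ell_0,\ell_1$ attached to the two labels are smooth and strictly convex on $[0,1]$, with $\ell_0'(0)=\ell_1'(1)=0$. So some $r\in(0,1/2)$ satisfies $\ell_0'(r)=-\ell_1'(2r)>0$. For ordinary squared error, $r=1/3$.

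First let $D(u,v)=N(v-u)$ with $N$ positively homogeneous. The triangle inequality makes $N$ convex. By homogeneity, there is a vector $w$ with $N(w)=r$ near which $N$ is $C^3$ and its Hessian $H$ has constant rank. Map layer $i$ to $p+iw$, for any $p$. As before, all estimates will be uniform in nearby $\psi$.

For IQE, let $N$ be the sum or maxmean of the functions $w\mapsto\sum_jw_{ij}^+$, and choose $w$ as above. Then choose $p$ whose entries in each row are far apart compared with $w$. Near the resulting configuration, the intervals in each row are disjoint, so $D(u,v)=N(v-u)$ there.

Let $\mathbb E$ average over ordered edges $(a,b)$, and define

$$\Lambda=\mathbb E\big[N(z_{b,1}-z_{a,0})+N(z_{b,2}-z_{a,1})-N(z_{b,2}-z_{a,0})\big].$$

By tangent bounds, the mean loss nearby is at least $\frac13[2\ell_0(r)+\ell_1(2r)+\ell_0'(r)\Lambda]$. Equality holds at the base point, where $\Lambda=0$. It remains to show that $\Lambda\ge0$ nearby.

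**The remainder of $N$.** For $w'$ near $w$, put

$$R(h)=N(w'+h)-N(w')-\nabla N(w')\cdot h,\qquad \|h\|^2=h^\top H(w')h.$$

We claim that $R(h)=(\frac12+o(1))\|h\|^2$, uniformly as $w'\to w$ and $h\to0$.

In a fixed small ball about $w$, consider the fiber of $\nabla N$ through $w'$. It is relatively closed, and it is convex because $N$ is convex. By the constant rank theorem, it is a submanifold with tangent space $\ker H(w')$ at $w'$. Hence it is the whole intersection of the ball with $w'+\ker H(w')$.

So $R$ and $\nabla R$ vanish at small vectors in $\ker H(w')$. Let $h^\perp$ be the part of $h$ orthogonal to this kernel. Expanding from $h-h^\perp$ gives $R(h)=\frac12\|h\|^2+o(|h^\perp|^2)$. The nonzero eigenvalues of $H(w')$ are bounded below, which proves the claim.

**Expansion.** Let $\bar z_i$ be the mean latent of layer $i$. Take $w'=(\bar z_2-\bar z_0)/2$, and write $z_{a,i}=\bar z_0+iw'+h_{a,i}$. The vectors $h_{\cdot,0}$ and $h_{\cdot,2}$ have mean zero. Constant and linear terms cancel in $\Lambda$, leaving

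$$\Lambda=\mathbb E\Big[R(h_{b,1}-h_{a,0})+R(h_{b,2}-h_{a,1})-2R\big(\tfrac12(h_{b,2}-h_{a,0})\big)\Big].$$

Let $q_i=\mathbb E\|h_{a,i}\|^2$. Of any two layers, at least one has mean zero. The eigenvalues of the graph therefore give $|\mathbb E\,h_{a,i}^\top H(w')h_{b,j}|\le\frac37\sqrt{q_iq_j}$ for $i\ne j$. With $(c_0,c_1,c_2)=(\sqrt{q_0/2},\sqrt{2q_1},\sqrt{q_2/2})$, we obtain

$$2\Lambda\ \ge\ (1-o(1))\sum_ic_i^2-\tfrac67\sum_{i<j}c_ic_j\ \ge\ \big(\tfrac17-o(1)\big)\sum_ic_i^2\ \ge\ 0.\qquad∎$$

### B.2 Proof of Corollary 5

The loss $L$ is locally Lipschitz and definable. Let $L^*$ be its value at the local minimum, and let $\partial L$ be its Clarke subdifferential. We use two known facts.

- Along any trajectory $\dot z\in-\partial L(z)$, one has $\frac{d}{dt}L=-|\dot z|^2$ almost everywhere (Davis et al., 2020).
- On a small ball about the minimum, $\varphi'(L-L^*)\operatorname{dist}(0,\partial L)\ge1$ wherever $L>L^*$. Here $\varphi$ is continuous, increasing, $C^1$ away from $0$, and $\varphi(0)=0$ (Bolte et al., 2007).

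Shrink the ball so that $L\ge L^*$ on it. Inside the ball, $|\dot z|\le-\frac{d}{dt}\varphi(L-L^*)$ while $L>L^*$, and the trajectory stops if $L$ reaches $L^*$. Its length is therefore at most $\varphi(L(z(0))-L^*)$. A trajectory that starts close enough never leaves the ball.

For disjoint copies, the flow decouples. Each copy starts in this neighborhood independently, with a fixed positive probability. ∎

## Appendix C. Proof of Theorem 6

### C.1 Tools

A *2-to-1 game* is a distribution on the edges $e=(u,v)$ of a bipartite graph, with two-to-one maps $\pi_e:[2R]\to[R]$. A labeling $\mathrm{lab}$ satisfies $e$ if $\pi_e(\mathrm{lab}(v))=\mathrm{lab}(u)$. The value is the largest probability of a satisfied edge.

**2-to-1 theorem** (Dinur et al., 2018; Khot et al., 2018). For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

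Let $F$ be a function on a power of a finite probability space, with orthogonal decomposition $F=\sum_SF_S$. Define

$$\mathrm{Inf}_r^{\le d}F=\sum_{S\ni r,\ |S|\le d}\|F_S\|_2^2,\qquad T_\beta F=\sum_S\beta^{|S|}F_S.$$

After fixing an orthonormal basis of the mean-zero functions on one coordinate, $F$ is a multilinear polynomial in the basis functions.

**Invariance principle** (Mossel et al., 2010, Theorem 3.20). Fix the probability space, $\beta\in(0,1)$ and $\kappa>0$. There are $\tau>0$ and $d$, independent of the number of coordinates, with the following property. Suppose that $F$ takes values in $[0,1]$ and $\mathrm{Inf}_r^{\le d}F\le\tau$ for all $r$. Let $Q$ be the polynomial $T_\beta F$ evaluated at independent standard Gaussians. Then $\mathbb E\operatorname{dist}(Q,[0,1])^2\le\kappa$.

### C.2 The Reduction

Let $\Omega=\{0,1\}^l$. Under the measures $\mu_0,\mu_1,\mu_2$ on $\Omega$, the bits are independent and equal $1$ with probability $15/16$, $1/2$ and $1/16$, respectively.

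We define couplings $\nu_{ij}$ of $\mu_i^{\otimes2}$ and $\mu_j^{\otimes2}$ that are independent across the $l$ positions. In one position, each side holds two bits.

- In $\nu_{01}$, the event "layer 0 has a zero" is contained in the event "both bits of layer 1 are zero".
- In $\nu_{12}$, the event "layer 2 has a one" is contained in the event "both bits of layer 1 are one".
- The coupling $\nu_{02}$ is the product measure.

In the first two cases, the events have probabilities $31/256$ and $1/4$. Sample their nested indicators first. Then sample the two sides independently, each from its own law given its indicator.

In one position, the conditional expectation operator on mean-zero functions has rank one. Its norm is the correlation of the indicators, $\lambda=\sqrt{93/225}$. Taking tensor products over positions preserves this norm.

Under $\nu_{01}$ and $\nu_{12}$, IQE returns $0$ from either string on the first side to either string on the second. Under $\nu_{02}$, for each such choice of strings, it returns $1$ except with probability $(255/256)^l\le\epsilon$.

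Given a game, order each fiber of each $\pi_e$. A string $\sigma\in(\Omega^2)^R$ then becomes a string $\sigma^e\in\Omega^{2R}$, with block $r$ placed on $\pi_e^{-1}(r)$. The states are the triples $(v,i,\omega)$ with $i\in\{0,1,2\}$ and $\omega\in\Omega^{2R}$. The weight of a pair is its probability under the following procedure.

1. Draw $u$ from its marginal, then draw edges $e=(u,v)$ and $e'=(u,v')$ independently given $u$.
2. Draw $(i,j)$ uniformly from $\{(0,1),(1,2),(0,2)\}$, and draw $(\sigma,\sigma')\sim\nu_{ij}^{\otimes R}$.
3. Output $((v,i,\sigma^e),(v',j,\sigma'^{e'}))$, with label $1$ exactly when $(i,j)=(0,2)$.

The dataset has polynomial size. Each label is the product of the indicators of $i=0$ and $j=2$, so a one-dimensional dot product fits it. The labels $1$ carry weight $1/3$.

### C.3 Completeness

Given a labeling of value at least $1-\eta$, map $(v,i,\omega)$ to the latent $\omega_{\mathrm{lab}(v)}$. If $e$ and $e'$ are both satisfied, the two latents come from the same block. IQE therefore errs with probability at most $2\eta+\epsilon/3$. This is at most $\epsilon$ when $\eta\le\epsilon/4$.

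### C.4 Soundness

Fix a $K$-valued model, and truncate its distances at $1$. This preserves the triangle inequality and increases neither error.

Let $c_{ij}(a,b)\in[0,1]$ be the loss of latents $a,b$ on layers $i,j$. By the triangle inequality, every triple of latents satisfies

$$\tfrac13\sum_{i<j}c_{ij}(a_i,a_j)\ge\theta,\tag{5}$$

where $\theta=1/3$ for absolute error and $\theta=1/9$ for squared error.

Let $f_{v,i,a}(\omega)$ indicate that $(v,i,\omega)$ has latent $a$. Define $F_{u,i,a}(\sigma)=\mathbb E_{e=(u,v)}f_{v,i,a}(\sigma^e)$, averaging over edges given $u$. Conditional on $u$, the loss is

$$\tfrac13\sum_{i<j}\sum_{a,b}c_{ij}(a,b)\,\mathbb E\big[F_{u,i,a}(\sigma)F_{u,j,b}(\sigma')\big].\tag{6}$$

Take $\beta=0.96$, and choose $\kappa$ with $4K\sqrt\kappa+4K^2\kappa\le\epsilon/2$. Let $\tau,d$ satisfy the invariance principle for all three spaces $(\Omega^2,\mu_i^{\otimes2})$. Call $u$ *good* if $\mathrm{Inf}_r^{\le d}F_{u,i,a}\le\tau$ for all $r,i,a$.

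**Good vertices have loss at least $\theta-\epsilon/2$.** Let $W_{ij}$ be the cross-covariance matrix of the chosen bases under $\nu_{ij}$. Then $\|W_{01}\|,\|W_{12}\|\le\lambda$ and $W_{02}=0$. Since $2\lambda^2<\beta^4$, the symmetric block matrix with identity diagonal blocks and upper blocks $\beta^{-2}W_{ij}$ is positive semidefinite. Take $R$ independent Gaussian triples with this covariance.

Let $Q_{i,a}$ be $T_\beta F_{u,i,a}$ evaluated at the Gaussians of layer $i$. Monomials on different coordinate sets are uncorrelated. On the same set $S$, the two factors $\beta^{|S|}$ cancel the factor $\beta^{-2|S|}$. Hence

$$\mathbb E[Q_{i,a}Q_{j,b}]=\mathbb E[F_{u,i,a}(\sigma)F_{u,j,b}(\sigma')]\qquad(i<j).$$

Also $\sum_aQ_{i,a}=1$ identically. Let $N_i=\sum_aQ_{i,a}^-$ be the total negative part. By invariance, $\mathbb EN_i^2\le K^2\kappa$.

The probability vector $P_{i,a}=Q_{i,a}^+/(1+N_i)$ satisfies $\sum_a|P_{i,a}-Q_{i,a}|\le2N_i$. Replacing $Q$ by $P$ therefore changes (6) by at most

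$$\max_{i<j}\mathbb E[2N_i+2N_j+4N_iN_j]\le\epsilon/2.$$

Given the Gaussians, draw $a_i\sim P_i$ independently for $i=0,1,2$. The modified expression is the expected left side of (5), so it is at least $\theta$.

**Almost all vertices are good.** For each $v$, list every $s\in[2R]$ with $\mathrm{Inf}_s^{\le2d}f_{v,i,a}\ge\tau/4$ for some $i,a$. These influences sum to at most $2d$ for each function. So the list has at most $24Kd/\tau$ entries.

If $u$ is not good, choose $r,i,a$ witnessing this, and label $u$ with $r$. Influence is convex and is at most $1$ for $[0,1]$-valued functions. So with probability at least $\tau/2$ over $e=(u,v)$, the function $\sigma\mapsto f_{v,i,a}(\sigma^e)$ has $\mathrm{Inf}_r^{\le d}\ge\tau/2$.

That block influence is at most $\sum_{s\in\pi_e^{-1}(r)}\mathrm{Inf}_s^{\le2d}f_{v,i,a}$. Thus the list of $v$ meets $\pi_e^{-1}(r)$. Label each $v$ with a uniformly random entry of its list, or arbitrarily if the list is empty. The value of the game is then at least

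$$\Pr[u\text{ is not good}]\cdot\frac{\tau^2}{48Kd}.$$

Choose $\eta\le\min\{\epsilon/4,\ \epsilon\tau^2/(48Kd)\}$. This choice does not depend on $R$. If the value is at most $\eta$, then $u$ is good with probability at least $1-\epsilon$. The loss is then at least $(1-\epsilon)(\theta-\epsilon/2)\ge\theta-\epsilon$. ∎

## Appendix D. Proof of Theorem 7

Define $z_y^*[j]=d(j,y)$. By the triangle inequality, $z_y^*[j]-z_x^*[j]\le d(x,y)$, with equality for $j=x$. Write $\hat d=D(z_x,z_y)$. In every round with an update,

$$g\big[(z_y[j]-z_x[j])-(z_y^*[j]-z_x^*[j])\big]\ \ge\ g\,(\hat d-d(x,y)).$$

Indeed, if $g>0$, the first difference equals $\hat d$ and the second is at most $d(x,y)$. If $g\le0$, the first is at most $\hat d$ and the second equals $d(x,y)$.

By convexity, the right side is at least $\ell(\hat d)-\ell(d(x,y))$. Expanding the square after the update gives

$$\|z^{t+1}-z^*\|^2\le\|z^t-z^*\|^2-2\eta\big[\ell_t(\hat d_t)-\ell_t(d(x_t,y_t))\big]+2\eta^2G^2.$$

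This also holds in skipped rounds, because there $g>0$ and $\hat d_t=0\le d(x_t,y_t)$. Now sum over $t$ and use $\|z^1-z^*\|^2\le n^2B^2$. The regret is at most $n^2B^2/(2\eta)+\eta G^2T=\sqrt2\,nBG\sqrt T$.

For the lower bound, note that every matrix with zero diagonal and other entries in $[B/2,B]$ is a quasimetric. Present each of the $n(n-1)$ pairs $h=\lfloor T/(n(n-1))\rfloor$ times, with linear losses of independent, uniformly random slope $\pm G$. Use zero loss in any remaining rounds. Every algorithm has expected loss zero. The best such matrix has expected loss $-\Omega(BG\sqrt h)$ on each pair, so the expected regret is $\Omega(nBG\sqrt T)$. ∎
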